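# Seeing the Volume Law of the Driven Quantum Symmetric Simple Exclusion Process Takes Order $N^2$ Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

**The steady state of the quantum symmetric simple exclusion process (QSSEP), on a chain of $N$ sites between reservoirs of different densities, has extensive mutual information when the noise is known, but not when it is averaged out. We determine how much must be known. Conditioned on any classical or quantum record of the noise that carries $o(N^2)$ bits, the von Neumann mutual information between any two regions is $o(N)$. Conversely, $O(N^2)$ classical bits recover the volume law to any fixed accuracy per site. The chain rule only gives a lower bound of order $N$. Similarly, order $N$ replicas are necessary and sufficient for their noise-averaged state to have extensive mutual information per replica. The proof rests on an inequality, valid at every $N$, which bounds the Wasserstein distance between the steady-state law of the coherences and any unitary rotation of it in terms of the mean density profile.**

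## 1 Introduction

Whether two random variables are correlated depends on what else one knows. Let $X$ and $Z$ be independent strings of $N$ fair bits, and put $Y=X\oplus Z$. Then $X$ and $Y$ are independent, but whoever holds $Z$ can read one from the other. By the chain rule,
$$I(X:Y|Z)\le I(X:Y)+H(Z),\tag{1}$$
so this example has the best possible exchange rate: one bit of side information reveals one bit of mutual information.

In a noisy many-body system, the noise plays the role of $Z$. Thermal states of local Hamiltonians obey an area law for the mutual information [2]. Gullans and Huse found a volume law in diffusive free fermions that carry a current [3]. Bernard and Hruza [1] computed its coefficient exactly for the open QSSEP [4]. Later work has addressed entanglement growth and its typicality [5,6], and an interacting version of the model [7]. The volume law concerns the state produced by one realization of the noise. The noise-averaged state is that of the classical exclusion process (SSEP), whose entropy agrees to leading order with local equilibrium [8,9].

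We ask how far the result of [1] can be strengthened by weakening the knowledge of the noise that it presupposes. To our knowledge only the two extreme cases have been studied, and the best available lower bound is the one from (1), of order $N$ bits. We prove that the answer is of order $N^2$.

This would be the natural guess if the task were to learn the two-point function. However, a record may encode any function of the noise. The conditional state is then a non-Gaussian mixture, whose correlations need not appear in any correlator of low order. The spectra computed in [1] do not decide the question either, as an example in Section 2 shows.

Our main tool is a quantitative local unitary invariance of the steady state. Such an invariance was proposed in [10] as the origin of free probability in QSSEP, and the closed chain is known to have a global one [11]. Our coupling is inspired by Oliveira's for Kac's random walk [12]; a coupling through random phases appears in [13]. Quadratic memory thresholds are also known for learning problems, see for instance [14].

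## 2 Results on partial knowledge of the noise

The open QSSEP describes spinless fermions on $N\ge2$ sites. The hopping is driven by independent complex Brownian motions with $dW^jd\overline W{}^j=dt$. The end sites exchange particles with reservoirs of densities $n_a,n_b\in[0,1]$, at total (injection plus extraction) rates $\gamma_a,\gamma_b>0$. The dynamics preserves the number-conserving Gaussian states $\rho_G$, labelled by their matrix of coherences $0\le G\le1$. With $E_{ij}$ the matrix units, $G$ obeys the Itô equation [1,4]
$$dG=i[dh,G]-\tfrac12[dh,[dh,G]]+\big(\gamma_an_aE_{11}+\gamma_bn_bE_{NN}-\tfrac12\{\Gamma,G\}\big)dt,\tag{2}$$
where $dh=\sum_j(E_{j,j+1}dW^j+E_{j+1,j}d\overline W{}^j)$ and $\Gamma=\gamma_aE_{11}+\gamma_bE_{NN}$.

In the steady state, $G$ is a function of the past noise $W$. We call its law $\mu$. Its mean is $n=\mathrm{diag}(n_j)$, with
$$n_j=n_a+\Delta\,x_j,\qquad x_j=\frac{j-1+1/\gamma_a}{L},\qquad \Delta=n_b-n_a,\qquad L=N-1+\frac1{\gamma_a}+\frac1{\gamma_b}.$$
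The product state $\rho_n$ is the state of local equilibrium. Logarithms are natural, $S$ is the von Neumann entropy and $D$ the relative entropy. The letter $C$ denotes absolute constants, independent in particular of the rates and densities.

A *record* of the noise is a finite-dimensional system $M$ prepared in a state $\omega_W$ that depends on $W$. The joint state of the chain $Q$ and the record is $\mathbb E[\rho_G\otimes\omega_W]$, so they are correlated only through the noise. The *size* of the record is its Holevo information
$$k=S(\mathbb E\,\omega_W)-\mathbb E\,S(\omega_W)\le\log\dim M.$$
The record is *classical* if all $\omega_W$ are diagonal in one basis. Its holder then assigns the state $\sigma_M=\mathbb E[\rho_G|M]$ to the chain.

We measure what the record reveals by the entropy deficit
$$\mathcal D(M):=S(\rho_n)-S(Q|M),$$
which equals $\mathbb E\,D(\sigma_M\|\rho_n)$ for a classical record. Let $I_1,I_2$ be disjoint sets of sites and $I_3$ the remaining sites. Strong subadditivity gives $S(Q|M)\le S(I_1I_2|M)+S(I_3|M)$, and each $S(I_r|M)$ is at most the entropy of $\rho_n$ on $I_r$. Hence
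$$I(I_1:I_2|M)\le\mathcal D(M).\tag{3}$$

**Theorem 1.** *Let $N\le K\le N^2$. Every record of size at most $K$ satisfies*
$$\mathcal D(M)\le C\,(KN)^{1/3}\log(eN^2/K).\tag{4}$$
*If the record is classical, then*
$$\mathcal D(M)\le C\sqrt K\,\log(eN^2/K).\tag{5}$$

Both bounds are $o(N)$ when $K=o(N^2)$. There is a parallel statement for $m$ replicas of the chain that share the same noise. Their averaged state is $\rho^{(m)}=\mathbb E\,\rho_G^{\otimes m}$.

**Theorem 2.** *For $1\le m\le N$,*
$$\frac1m D\big(\rho^{(m)}\big\|\rho_n^{\otimes m}\big)\le C\sqrt{mN}\,\log(eN/m).\tag{6}$$

The left side bounds the mutual information per replica, $\frac1mI(I_1:I_2)_{\rho^{(m)}}$. The scales $N^2$ and $N$ in these theorems cannot be increased. Write $\bar I=\mathbb E\,I(I_1:I_2)_{\rho_G}$ for the quantity studied in [1].

**Proposition 3.** *For $0<\delta\le\frac12$ there is a classical record with at most $(3/\delta)^{N^2}$ values such that $I(I_1:I_2|M)\ge\bar I-8\delta N$ for all disjoint $I_1,I_2$. For $m\ge2N$,*
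$$\frac1mI(I_1:I_2)_{\rho^{(m)}}\ge\bar I-\frac{N^2}{m}\Big(8+\log\frac{3m}N\Big).$$

Now fix the rates and two densities $n_a\ne n_b$. For $0<c<1$, let $I_1=\{j\le cN\}$ and let $I_2$ be its complement. The volume law of [1] says that $i_c:=\liminf\bar I/N$ is positive. Appendix C proves Proposition 3 and checks directly that $i_c\ge\Delta^2c^2(1-c)^2$. Combining these statements gives the threshold.

**Corollary 4.** *In this setting, fix $0<\varepsilon<i_c$. As $N\to\infty$, the least size of a classical or quantum record with $I(I_1:I_2|M)\ge\varepsilon N$ is $\Theta(N^2)$. The least number of replicas with mutual information at least $\varepsilon N$ per replica is $\Theta(N)$.*

Three comments help to interpret this. First, $\rho_n$ is a product state. Hence (5) also bounds the mean relative entropy of entanglement of $\sigma_M$, even across a cut chosen after reading $M$.

Second, the record may consist of other copies of the chain driven by the same noise. No processing of $o(N)$ such copies gives access to the volume law in a further copy.

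Third, the quadratic threshold is not a consequence of the spectra of sub-blocks. Freeze a typical sample of $G$, divide the chain into blocks of length about $\log N$, and conjugate by a uniform signed permutation within each block. On every union of blocks, the spectrum is that of the sample. The averaged state is diagonal, with weights that depend only on the particle numbers in the blocks. By (14) below, its mutual information between unions of blocks is $o(N)$. Yet the $O(N\log\log N)$ bits specifying the signed permutation restore the whole volume law.

## 3 Mathematical method

Let $\|\cdot\|$ be the Hilbert–Schmidt norm. On matrices $0\le G\le1$ we use the Hellinger distance
$$\mathrm{dist}(G,H)^2=\|\sqrt G-\sqrt H\|^2+\|\sqrt{1-G}-\sqrt{1-H}\|^2.$$
Write $U\cdot G=UGU^\dagger$ for unitary $U$. This action is an isometry, and
$$\mathrm{dist}(U\cdot G,U'\cdot G)\le2\|U-U'\|.\tag{7}$$
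The associated Wasserstein distance is defined by $\mathcal W(\nu,\nu')^2=\min\mathbb E\,\mathrm{dist}(G,H)^2$, the minimum being over couplings of the laws $\nu$ and $\nu'$.

Our main tool, proved in Section 4, says that rotating two sites into each other costs little when their mean densities are close.

**Theorem 5.** *For every $N\ge2$, all boundary parameters and every Hermitian $A$,*
$$\mathcal W(\mu,e^{iA}\cdot\mu)^2\le2\sum_{i,j}|n_i-n_j|\,|A_{ij}|^2.\tag{8}$$

Given $1\le\ell\le N$, divide the chain into $\lfloor N/\ell\rfloor$ consecutive blocks $b$. All have length $\ell$, except the last, whose length is in $[\ell,2\ell)$. Let $\mathcal U=\prod_bU(|b|)$ be the group of block-diagonal unitaries. Each of its elements is $e^{iA}$ with $A$ block-diagonal and $\|A\|^2\le\pi^2N$. Within a block, $|n_i-n_j|\le2\ell/L\le4\ell/N$. By (8) and the convexity of $\mathcal W^2$, we can couple $G$ to a pair $(U,G')$ so that
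$$\mathbb E\,\mathrm{dist}(G,U\cdot G')^2\le8\pi^2\ell,\tag{9}$$
where $U$ is Haar distributed on $\mathcal U$, $G'$ has law $\mu$, and $U$ and $G'$ are independent. Thus the law of the whole matrix is block invariant, up to a subextensive error, on all scales $\ell=o(N)$.

The second ingredient, proved in Appendix A, is that block invariance forces local equilibrium.

**Proposition 6.** *Let $M$ be a classical record and $m\ge1$. Let $0\le H\le1$ be a random matrix coupled to $(G,M)$, whose conditional law given $M$ is $\mathcal U$-invariant. Then*
$$S(\rho_n)-\frac1m\mathbb E\,S\big(\mathbb E[\rho_G^{\otimes m}|M]\big)\le C\big(\mathbb E\,\mathrm{dist}(G,H)^2+\ell\big)\log\frac{eN}\ell+\frac{mN}\ell\log\Big(e+\frac{2e\ell}m\Big).\tag{10}$$

**Replicas.** Take $M$ trivial, $H=U\cdot G'$ and $\ell=\lceil\sqrt{mN}\rceil$. The states $\rho^{(m)}$ and $\rho_n^{\otimes m}$ have the same one-site marginals, so the left sides of (10) and (6) coincide. By (9), both terms on the right of (10) are at most $C\sqrt{mN}\log(eN/m)$. This proves Theorem 2.

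**Classical records.** Conditioning on $M$ may destroy the invariance, and we must bound by how much. The Haar measure on $U(p)$ satisfies $\mathrm{Ent}(f^2)\le\frac{12}p\int|\nabla f|^2$ [15, Theorem 15]. By tensorization and the Otto–Villani theorem [16], any law $\nu$ on $\mathcal U$ can be coupled to the Haar measure so that
$$\mathbb E\|U-U'\|^2\le\frac{12}\ell\,D(\nu\|\mathrm{Haar}).\tag{11}$$

Realize the coupling (9) with $(U,G')$ conditionally independent of $M$ given $G$. Since $U$ and $G'$ are independent,
$$I(U:G',M)=I(U:M|G')\le I(U,G':M)\le I(G:M)\le K.$$
Apply (11) to the conditional law of $U$ given $(G',M)$. This produces a Haar unitary $U'$, independent of $(G',M)$, with $\mathbb E\|U-U'\|^2\le12K/\ell$. The matrix $H=U'\cdot G'$ has an invariant conditional law given $M$. By (7) and (9),
$$\mathbb E\,\mathrm{dist}(G,H)^2\le16\pi^2\ell+96K/\ell .$$
Now use (10) with $m=1$ and $\ell=\lceil\sqrt K\rceil$. The first term is at most $C\ell\log(eN/\ell)$. The second is at most $C\sqrt N\log(eN)$. It obeys the same bound as the first, because $\ell\ge\sqrt N$ and $\ell\log(eN/\ell)$ increases on $(0,N]$. This proves (5).

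**Quantum records.** In the state $\mathbb E[\rho_G^{\otimes m}\otimes\omega_W]$, data processing gives $I(Q_1\cdots Q_m:M)\le K$. By strong subadditivity,
$$m\,S(Q|M)\ge S(Q_1\cdots Q_m|M)\ge S(\rho^{(m)})-K.$$
Theorem 2 therefore yields $\mathcal D(M)\le K/m+C\sqrt{mN}\log(eN/m)$. The choice $m=\lceil(K^2/N)^{1/3}\rceil\le N$ proves (4).

## 4 Proof of the rotation inequality

The idea is to move the rotation backwards in time. Its generator spreads under the noise. Whatever part of it reaches the diagonal can be discarded, because diagonal phases are an exact symmetry. It is convenient to do this in a closed system.

**Finite reservoirs.** Attach $R$ extra sites to site $1$ by edges of rate $\gamma_a/R$, and $R$ extra sites to site $N$ by edges of rate $\gamma_b/R$. The edges of the chain have rate $1$. Call these rates $c_{uv}$, and put $\gamma=\max(\gamma_a,\gamma_b)$. Extend the profile by $n_u=n_a$ on the left extra sites and $n_u=n_b$ on the right ones. For the Laplacian
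$$\nabla^2f(u)=\sum_yc_{uy}\big(f(y)-f(u)\big),$$
the profile is harmonic at every site of the chain.

Let $g_t$ be the unitary process with $g_0=1$ and $g_{t+dt}=e^{i\,dh}g_t$, where now
$$dh=\sum_{\{u,v\}}\sqrt{c_{uv}}\,\big(E_{uv}dW^{uv}+E_{vu}d\overline W{}^{uv}\big).$$
Let $\mu_t$ be the law of $\hat G_t=g_t\cdot\mathrm{diag}(n_u)$, and define
$$\phi_t(U)=\mathcal W(\mu_t,U\cdot\mu_t),\qquad w(A)=\sum_{u,v}|n_u-n_v|\,|A_{uv}|^2.$$
We use three properties.

(i) The triangle inequality gives $\phi_t(UV)\le\phi_t(U)+\phi_t(V)$, and $\phi_t$ is continuous by (7).

(ii) We have $\phi_t(U)=0$ for diagonal $U$. Such a rotation fixes the initial condition and only changes the phases of the Brownian motions.

(iii) We have $\phi_{t+s}(U)^2\le\mathbb E\,\phi_t(g_s^\dagger Ug_s)^2$. Indeed, $\mu_{t+s}$ is the mixture of the laws $g_s\cdot\mu_t$, the function $\mathcal W^2$ is jointly convex, and each $g_s$ is an isometry.

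**Evolution of the weight.** Let $A$ be Hermitian with zero diagonal, and set $A(s)=g_s^\dagger Ag_s$. By Itô's formula, an edge $\{u,y\}$ contributes the following terms to the time derivatives at $s=0$:
$$\begin{aligned}\partial_s\mathbb E|A_{uv}|^2&:\quad c_{uy}\big(|A_{yv}|^2-|A_{uv}|^2\big)\qquad(v\ne u,y),\\ \partial_s\mathbb E|A_{uy}|^2&:\quad c_{uy}\big((A_{uu}-A_{yy})^2-2|A_{uy}|^2\big).\end{aligned}\tag{12}$$
Since the diagonal vanishes, these add up to $\partial_s\mathbb E|A_{uv}|^2=(\nabla_u^2+\nabla_v^2)|A_{uv}|^2$ for $u\neq v$. The weight $|n_u-n_v|$ vanishes for $u=v$, so we can sum by parts over all pairs:
$$\partial_s\mathbb E\,w(A(s))\big|_{s=0}=2\sum_{u\ne v}|A_{uv}|^2\,\nabla_u^2|n_u-n_v|.$$

Suppose that $u$ lies in the chain and $v\ne u$. The profile is monotone, so $n_y-n_v$ does not change sign as $y$ ranges over $u$ and its neighbours. Harmonicity then gives $\nabla_u^2|n_u-n_v|=0$. If $u$ is an extra site, this Laplacian is at most $\gamma/R$. Finally, the second moments of $A(s)$ solve a finite linear system of differential equations. Hence, for $s\le1$,
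$$\mathbb E\,w(A(s))\le w(A)+\big(2\gamma s/R+\kappa s^2\big)\|A\|^2,\tag{13}$$
where $\kappa$ depends on the graph and its rates, but not on $A$ or $s$.

**Induction in time.** Let $P(t,\epsilon)$ be the statement
$$\phi_t(e^{iA})^2\le2w(A)+\epsilon\|A\|^2\quad\text{for all Hermitian }A.$$
The inequalities $\|e^{iA}Xe^{-iA}-X\|\le\|[A,X]\|$ and $(\sqrt x-\sqrt y)^2\le|x-y|$ give $P(0,0)$.

Assume $P(t,\epsilon)$, and put $\epsilon'=\epsilon+4\gamma s/R+2\kappa s^2$. By (iii) and (13), the inequality in $P(t+s,\epsilon')$ holds for matrices with zero diagonal. Split a general $A$ into its off-diagonal part $A_o$ and its diagonal part $A_d$. Trotter's formula, with (i) and (ii), gives
$$\phi_{t+s}(e^{iA})=\lim_{p\to\infty}\phi_{t+s}\big((e^{iA_o/p}e^{iA_d/p})^p\big)\le\sup_p\,p\,\phi_{t+s}(e^{iA_o/p})\le\sqrt{2w(A_o)+\epsilon'\|A_o\|^2}.$$
Since $w(A_o)=w(A)$ and $\|A_o\|\le\|A\|$, this proves $P(t+s,\epsilon')$. Iterating, and sending $s\to0$ at fixed $R$ and $t$, we obtain $P(t,4\gamma t/R)$.

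**Return to the open chain.** Let $G_t^R$ be the restriction of $\hat G_t$ to the chain. Restriction does not increase $\mathrm{dist}$. Indeed, $\|\sqrt G-\sqrt H\|^2=\mathrm{tr}(G+H-2\sqrt G\sqrt H)$ is jointly convex by Lieb's concavity theorem [17], and deleting the off-diagonal blocks is an average of two unitary conjugations. For $A$ supported on the chain, the law of $G_t^R$ therefore satisfies (8) with an extra term $4\gamma t\|A\|^2/R$.

The matrix $G_t^R$ obeys (2) with two changes. First, $n_a$ and $n_b$ are replaced by the averages of $\hat G_{rr}$ over the left and right extra sites. Each sum $\sum_r\hat G_{rr}$ has drift and quadratic variation bounded uniformly in $R$. On bounded time intervals, these averages thus differ from $n_a,n_b$ by $O(1/R)$ in $L^2$. Second, there is an additional martingale, whose quadratic variation grows at rate at most
$$\frac{2\gamma}R\sum_{j=1}^N\sum_r|\hat G_{rj}|^2\le\frac{2\gamma N}R.$$
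By Gronwall's lemma, as $R\to\infty$, $G_t^R$ converges in $L^2$ to the solution of (2) started at $n$. On a compact space, $\mathcal W$ is continuous under weak convergence. Sending $R\to\infty$ and then $t\to\infty$ proves (8). ∎

## 5 Conclusion

The volume law of the driven QSSEP survives partial knowledge of the noise exactly down to order $N^2$ bits. Below this scale, the conditional entropy is that of local equilibrium to leading order. The proof holds at finite $N$ and does not use the local free cumulants.

We have determined the threshold, but not the whole trade-off below it. Handing out the record of Proposition 3 with probability proportional to $K/N^2$ reveals mutual information of order $K/N$. The upper bound (5) is $\sqrt K$ up to a logarithm. We expect $K/N$ to be correct, but have not proved it. It would also be interesting to treat higher dimensions, where the monotonicity argument behind (13) is not available.

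## A Entropy of block-invariant states

We prove Proposition 6. If $\Delta=0$, then $G=n$ and there is nothing to prove, so assume $\Delta\ne0$.

**Invariant states have few correlations between blocks.** The Hilbert space of $m$ replicas is $\bigotimes_b(\Lambda V_b)^{\otimes m}$ with $V_b=\mathbb C^{|b|}$, and $\mathcal U$ acts factor by factor. We claim that every state $\sigma$, with block marginals $\sigma_b$, and every $\mathcal U$-invariant state $\tau$ satisfy
$$\sum_bS(\sigma_b)-S(\sigma)\le D(\sigma\|\tau)+\frac N\ell\,m^2\log\Big(e+\frac{2e\ell}m\Big).\tag{14}$$

Decompose $(\Lambda V_b)^{\otimes m}=\bigoplus_\lambda V_\lambda\otimes\mathbb C^{p_\lambda}$ into irreducible representations of $U(|b|)$. Let $\Omega_b$ act on the summand $\lambda$ as the scalar $1/\dim V_\lambda$. Schur's lemma gives $\tau\le\bigotimes_b\Omega_b$. The logarithm is operator monotone, so
$$D(\sigma\|\tau)\ge-S(\sigma)-\sum_b\mathrm{Tr}\,\sigma_b\log\Omega_b\ge-S(\sigma)+\sum_b\big(S(\sigma_b)-\log\mathrm{Tr}\,\Omega_b\big).$$
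Now $\mathrm{Tr}\,\Omega_b=\sum_\lambda p_\lambda\le\sum_\lambda p_\lambda^2$. The last sum is the dimension of the space of invariants in $\Lambda(V_b^{\oplus m}\oplus V_b^{*\oplus m})$. By the first fundamental theorem of invariant theory [18], these invariants are polynomials in the $m^2$ contractions of a copy of $V_b$ with a copy of $V_b^*$. The contractions commute, and a product of more than $m|b|$ of them vanishes. Hence
$$\mathrm{Tr}\,\Omega_b\le\binom{m|b|+m^2}{m^2}\le\big(e+e|b|/m\big)^{m^2},$$
which proves (14).

**Relative entropy of Gaussian states.** Let $(g_\alpha,u_\alpha)$ and $(h_\beta,v_\beta)$ be the eigenpairs of $G$ and $H$. The logarithm of a Gaussian state is quadratic in the fermions, which gives
$$D(\rho_G\|\rho_H)=\sum_{\alpha,\beta}|\langle u_\alpha,v_\beta\rangle|^2\Big[g_\alpha\log\frac{g_\alpha}{h_\beta}+(1-g_\alpha)\log\frac{1-g_\alpha}{1-h_\beta}\Big].$$
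Both $\|G-H\|^2$ and $\mathrm{dist}(G,H)^2$ are sums with the same weights. Scalar inequalities therefore transfer to matrices:
$$2\|G-H\|^2\le D(\rho_G\|\rho_H)\le\frac{\|G-H\|^2}{\min_\beta h_\beta(1-h_\beta)},\tag{15}$$
$$D(\rho_G\|\rho_H)\le\big(2+\log\tfrac1\theta\big)\,\mathrm{dist}(G,H)^2\qquad\text{if }\theta\le H\le1-\theta.\tag{16}$$
Here (15) comes from Pinsker's inequality and the $\chi^2$ bound. For (16) we use the standard inequality $r\log r-r+1\le(2+\log_+r)(\sqrt r-1)^2$. With $y=\sqrt r$, it follows from $\log y\le2\frac{y-1}{y+1}$ for $y\le1$ and $\log y\le\frac{y^2-1}{2y}$ for $y\ge1$.

Let $H^\theta$ be $H$ with its eigenvalues clipped to $[\theta,1-\theta]$. Then $\mathrm{dist}(H,H^\theta)^2\le2\theta N$. Choose $\theta=\ell/2N$ and set
$$\sigma=\mathbb E[\rho_G^{\otimes m}|M],\qquad\tau=\mathbb E[\rho_{H^\theta}^{\otimes m}|M].$$
The state $\tau$ is $\mathcal U$-invariant. Joint convexity of $D$ and (16) give
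$$\frac1m\mathbb E\,D(\sigma\|\tau)\le2\big(\mathbb E\,\mathrm{dist}(G,H)^2+\ell\big)\Big(2+\log\frac{2N}\ell\Big).\tag{17}$$

**Entropy of the blocks.** Write $G|_b$ and $n|_b$ for the restrictions to a block. By concavity, $\mathbb E\,S(\sigma_b)\ge m\,\mathbb E\,S(\rho_{G|_b})$. Since $\mathbb E\,G=n$,
$$S(\rho_{n|_b})-\mathbb E\,S(\rho_{G|_b})=\mathbb E\,D(\rho_{G|_b}\|\rho_{n|_b}).\tag{18}$$
For an end block this is at most $2\ell\log2$.

Consider a block separated from the nearer end by $p\ge1$ other blocks. On it,
$$n_j(1-n_j)\ge\Delta^2x_j(1-x_j)\ge\Delta^2p\ell/2L.$$
The first inequality holds because the difference of its two sides is affine in $x_j$ and nonnegative at $0$ and $1$. Summing the variance bound (19) below over an orthonormal basis of Hermitian matrices on the block gives $\mathbb E\|G|_b-n|_b\|^2\le\Delta^2\ell^2/2L$. By (15), the quantity (18) is then at most $\ell/p$.

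The sum of (18) over all blocks is thus at most $C\ell\log(eN/\ell)$. Together with (14) and (17), this proves (10). ∎

## B Variance of linear statistics

We show that, for every Hermitian $A$,
$$\mathcal V(A):=\mathrm{Var}\big(\mathrm{tr}\,AG\big)\le\frac{\Delta^2}{2L}\|A\|^2.\tag{19}$$
The second moments of $G$ were studied in [4]. We need a bound that is uniform in $A$ and in the boundary parameters.

The matrix $Y=G-n$ obeys the homogeneous part of (2), with the additive noise $i[dh,n]$. Let $\mathcal L$ be the generator of the adjoint homogeneous equation
$$dA=-i[dh,A]-\tfrac12[dh,[dh,A]]-\tfrac12\{\Gamma,A\}dt.$$
Its solution is $A_t=T_t^\dagger AT_t$ with $T_t$ a contraction. The matrix $\mathbb E\,T_t^\dagger T_t$ solves the discrete heat equation with absorbing ends, so $\mathbb E\|A_t\|^2\to0$.

Put $J(A)=\sum_{|i-j|=1}|A_{ij}|^2$. The quadratic variation of $\mathrm{tr}(A\,i[dh,n])$ is $(\Delta/L)^2J(A)\,dt$. Stationarity and $\mathbb E\,Y=0$ thus give $\mathcal L\mathcal V=-(\Delta/L)^2J$, that is,
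$$\mathcal V(A)=\frac{\Delta^2}{L^2}\int_0^\infty\mathbb E\,J(A_t)\,dt.$$

Now let $\Psi(A)=\sum_{i,j}\psi_{ij}|A_{ij}|^2$, with
$$\psi_{ij}=L-\max(|i-j|,1)\ge1/\gamma_a+1/\gamma_b.$$
Each bond preserves the norm of its own $2\times2$ block of $A$, on which $\psi$ is constant. Only the first line of (12) and the damping therefore contribute to $\mathcal L\Psi$.

Consider the coefficient of $|A_{ij}|^2$ for $i<j$. Each index contributes $-1$ by stepping away from the other. At an end of the chain this term is replaced by the damping, $-\gamma_a\psi_{ij}$ or $-\gamma_b\psi_{ij}$, which is at most $-1$. Each index also contributes $+1$ by stepping towards the other, unless $j=i+1$. The diagonal coefficients contain only damping. Hence $\mathcal L\Psi\le-2J$, and
$$\int_0^\infty\mathbb E\,J(A_t)\,dt\le\tfrac12\Psi(A)\le\tfrac L2\|A\|^2.$$
This proves (19). ∎

## C Records that reveal the volume law

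**Proof of Proposition 3.** The matrices $0\le G\le1$ lie in a ball of radius $\sqrt N$ in $\mathbb R^{N^2}$. A maximal $\delta\sqrt N$-separated family of them has at most $(3/\delta)^{N^2}$ members. Let $M$ be the member closest to $G$, and let $H$ be that matrix with its eigenvalues clipped to $[\delta,1-\delta]$. Then $\|G-H\|\le2\delta\sqrt N$, so (15) gives $D(\rho_G\|\rho_H)\le8\delta N$.

Put $F=I_1\cup I_2$. Among states depending only on $M$, the conditional mean minimizes the mean relative entropy. Therefore
$$S(F|M)-\mathbb E\,S(\rho_{G|_F})\le\mathbb E\,D(\rho_{G|_F}\|\rho_{H|_F})\le8\delta N.$$
Concavity gives $S(I_r|M)\ge\mathbb E\,S(\rho_{G|_{I_r}})$ for $r=1,2$, and the first claim follows.

The entropy of $\rho^{(m)}$ on $F$ is at most $N^2\log(3/\delta)+m\,S(F|M)$. Its entropy on $I_r$ is at least $m\,\mathbb E\,S(\rho_{G|_{I_r}})$. Taking $\delta=N/m$ gives the second claim. ∎

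**Positivity of $i_c$.** For complementary regions, the mutual information of $\rho_G$ is $D(\rho_G\|\rho_H)$, where $H$ is the block-diagonal part of $G$. By (15),
$$\bar I\ge4\sum_{i\in I_1,\,j\in I_2}\mathbb E|G_{ij}|^2.$$
The averaged state is the SSEP steady state [4]. Its occupation numbers at sites $i<j$ have covariance $-\Delta^2x_i(1-x_j)/(L-1)$ [19]. Wick's theorem then gives
$$\mathbb E|G_{ij}|^2=\frac{\Delta^2x_i(1-x_j)}{L-1}+\mathrm{Cov}(G_{ii},G_{jj}).$$
The last term sums to $\mathrm{Cov}(\mathrm{tr}\,G|_{I_1},\mathrm{tr}\,G|_{I_2})$, which is $O(1)$ by (19). For fixed rates we conclude that $\bar I\ge\Delta^2c^2(1-c)^2N-O(1)$.
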